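# The Price of Hard Coverage under Unknown Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction is designed for data whose distribution changes, but the set size needed to keep miscoverages within a running budget has been characterized only for stationary data. We determine it, up to logarithmic factors, under unknown distribution shift. The benchmark is an oracle that uses the correct conditional quantile in every round, and we assume smoothness near that quantile. Over $T$ rounds with $N\ge2$ unannounced periods, the minimax cumulative excess size is
$$\widetilde\Theta\big((NT)^{1/3}+N^{6/7}T^{1/7}\big).$$
Under gradual drift of path length $P$, it is $\widetilde\Theta(P^{2/3}T^{1/3})$. One deterministic algorithm attains both rates without knowing $N$, $P$, $T$ or the distributions, even when the shifts react to its past predictions. It respects the budget after every round of every stream. The lower bounds use independent data. Once two changes are possible, they hold even if coverage is required only on average and in expectation.

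## 1 Introduction

Online conformal methods adjust prediction sets as outcomes arrive (Gibbs and Candès, 2021). Liu (2026) studied a strict form of their guarantee, in which at most $\lfloor\alpha t\rfloor$ of the first $t$ sets may miss, for every $t$. For i.i.d. data, the cumulative extra size required has order $\log T$, $T^{1/3}$ or $\sqrt T$, according to when size is evaluated. That paper also bounds the cost by $O(N^{2/3}T^{1/3})$ for $N$ stationary periods with known boundaries. It leaves unknown change points and gradual drift open.

Load forecasting shows what is new under shift. When demand becomes volatile, intervals must widen, and each avoided miss also takes more additional width. A method that overspends its budget in calm weather may therefore have to repay it at a higher price. We ask: *how much set size does a hard coverage budget cost when both the correct threshold and the price of coverage change without notice?*

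There are three obstacles. First, the threshold cannot be tracked with cumulative absolute error below order $\sqrt{NT}$, so a better size bound needs errors to cancel. Second, errors that cancel in the miscoverage count need not cancel in size, because they occur at different prices. Third, the right speed of feedback depends on the number of changes, and individual changes may be undetectable.

We split the unused budget into two accounts. A small buffer absorbs noise and tracking error. A larger account saves miscoverages when coverage is cheap and spends them when it is expensive, and its gains offset the buffer's losses. A portfolio of these controllers selects the feedback speed. Our contributions are as follows.

- We give an algorithm that attains all the rates under shift in Table 1. It needs only $\alpha$ and a smoothness constant.
- We prove matching lower bounds for randomized methods that may issue arbitrary measurable sets.
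- We show that one unannounced change raises the terminal price from $\log T$ to $T^{1/3}$. With two or more changes, hard coverage has the same terminal minimax price as average coverage in expectation, up to logarithms.

**Table 1.** Optimal prices, where $R_t$ is cumulative excess size. The last two columns omit logarithmic factors and take $2\le N,P\le T$.

| Criterion | Stationary (Liu, 2026) | $N$ unknown periods | Path length $P$ |
|---|---|---|---|
| Terminal: $\mathbb ER_T$ | $\log T$ | $(NT)^{1/3}+N^{6/7}T^{1/7}$ | $P^{2/3}T^{1/3}$ |
| Expected prefixes or adaptive stopping | $T^{1/3}$ | $(NT)^{1/3}+N^{6/7}T^{1/7}$ | $P^{2/3}T^{1/3}$ |
| Retrospective: $\mathbb E\max_{t\le T}R_t$ | $\sqrt T$ | $\sqrt T+N^{6/7}T^{1/7}$ | $\sqrt T+P^{2/3}T^{1/3}$ |

## 2 Related Work

**The cost of enforcing coverage.** The quota, the evaluation criteria and the quota guard come from Liu (2026). Our decomposition and our use of disjoint windows extend that paper's stationary arguments. Gui, Barber and Ma (2026) find the minimax disagreement with an oracle on i.i.d. data under a pathwise coverage constraint. Srinivas (2025) compares interval length with that of the best fixed interval.

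**Conformal prediction under drift.** Liang, Ren and Chen (2026) obtain minimax cumulative absolute errors in conditional coverage. Their rates have order $\sqrt{NT}$ for change points and $T^{2/3}$ for a fixed Kolmogorov–Smirnov variation budget. Under our smoothness assumption these give size bounds of the same orders, without a hard quota. Our size bounds are polynomially smaller. They also improve on the restart bound of Liu (2026, Proposition 8), which is given the change points.

**Tools.** Our estimator uses the intersection rule of Goldenshluger and Nemirovski (1997). Han, Huang and Wang (2024) use adaptive windows for predictive inference. The rate $P^{2/3}T^{1/3}$ is familiar from squared-error tracking (Baby and Wang, 2019). Adding a saturating integrator to a quantile forecast follows conformal PID control (Angelopoulos, Candès and Tibshirani, 2023). Prices that depend on inventory appear in queueing control (Neely, 2010) and market making (Chakraborty and Kearns, 2011). Increasing a stake only after a gain resembles the method of Kapralov and Panigrahy (2011). Our change of measure is of the type used by Brown and Low (1996).

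## 3 Notation and Problem Setup

**Protocol.** Let $s:\mathcal X\times\mathcal Y\to[0,1]$ be a score, and let $\mu$ measure size, with $\mu(\mathcal Y)=1$. The set $\mathcal C_\tau(x)=\{y:s(x,y)\le\tau\}$ is empty for $\tau<0$ and full for $\tau\ge1$. In round $t$, a policy chooses a set rule from the past, applies it to $X_t$, and observes $Y_t$. The law of $(X_t,Y_t)$ may depend on the history $\mathcal H_{t-1}$. Write $\mathbb E_{t-1}$ for conditional expectation, and define
$$E_t(\tau)=\mathbf 1\{s(X_t,Y_t)>\tau\},\qquad \ell_t(\tau)=\mu(\mathcal C_\tau(X_t)),$$
$$F_t(\tau)=1-\mathbb E_{t-1}E_t(\tau),\qquad V_t(\tau)=\mathbb E_{t-1}\ell_t(\tau).$$
Fix $\alpha\in(0,1)$. Let $M_t$ and $W_t$ be the number of misses and the total size of the first $t$ issued sets.

**Definition 1 (Hard coverage).** A policy is *feasible* if $M_t\le\lfloor\alpha t\rfloor$ for all $t$, all streams and all values of its random seed.

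**Assumption 1 (Smoothness at the target).** For a known $K\ge1$, there are predictable $\tau_t^*\in[0,1]$, $f_t\in[1/K,K]$ and $\lambda_t\in[0,K]$ such that, for all real $z$,
$$|F_t(\tau_t^*+z)-(1-\alpha)-f_tz|\le Kz^2,\qquad |V_t(\tau_t^*+z)-V_t(\tau_t^*)-\lambda_tf_tz|\le Kz^2.$$

This holds for some $K$ if $F_t$ and $V_t$ have uniformly Lipschitz derivatives within a fixed distance of the quantile $\tau_t^*$, and the density there is bounded below. The *price* $\lambda_t$ is the marginal size of one unit of coverage.

**Excess size.** Let
$$R_t=W_t-\sum_{u\le t}V_u(\tau_u^*),\qquad \mathcal R_t=\mathbb ER_t.$$
This is Liu's period-by-period benchmark whenever the oracle threshold minimizes size at level $\alpha$. That paper assumes this property, and our lower-bound examples have it. Under shift, $\mathcal R_t$ can be negative.

**Amount of shift.** Only $\theta_t=(\tau_t^*,\lambda_t)$ enters our bounds. Define
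$$N_T=1+\sum_{t<T}\mathbf 1\{\theta_{t+1}\ne\theta_t\},\qquad P_T=1+\sum_{t<T}\|\theta_{t+1}-\theta_t\|_1,$$
$$\rho_T^*=\min\big\{(N_TT)^{1/3}+N_T^{6/7}T^{1/7},\ P_T^{2/3}T^{1/3}\big\}.$$
These quantities may be random. Throughout, $\Lambda=4\log(2T)$, and $c,C>0$ depend only on $\alpha,K$.

## 4 Algorithms and Theoretical Guarantees

### 4.1 Excess set-size decomposition

For an interval of rounds $I$, put
$$Z(I)=\sum_{t\in I}\big\{\ell_t(\tau_t^*)-V_t(\tau_t^*)+\lambda_t(E_t(\tau_t^*)-\alpha)\big\}.$$
Then $Z_t=Z([1,t])$ is a martingale with increments bounded by $K+1$.

**Theorem 1 (Decomposition).** *Suppose Assumption 1 holds. Let $\tau_t=\tau_t^*+z_t$ be predictable, with $|z_t|\le7$. With probability at least $1-T^{-2}$, every interval $I\subset[1,T]$ satisfies*
$$\Big|\sum_I\{\ell_t(\tau_t)-V_t(\tau_t^*)\}-Z(I)-\sum_I\lambda_t(\alpha-E_t(\tau_t))\Big|\le C\Big(\Lambda T^{1/3}+\sum_Iz_t^2\Big).$$

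*Remark.* With a constant price, the last sum on the left is that price times the change in unused budget. With a moving price it no longer telescopes. Appendix A contains the proof.

**Proof sketch.** Size and miscoverage are both approximately linear in $z_t$. Their differences from the oracle's values have variance $O(|z_t|)$.

### 4.2 Calibration algorithms

We first fix a horizon $T$. The constants $C_1,\epsilon,C_2$ below depend only on $\alpha,K$ and are chosen in that order in Appendix B.

**Algorithm 1 (Windows).** In round $t$, perform steps 1–2 for each $1\le m<t$. Sums run over the last $m$ rounds, and $h=(\Lambda/m)^{1/3}$.

1. Let $x_m$ be the smallest point of $\{0,1/T,\ldots,1\}$ with $\sum_uE_u(x_m)\le\alpha m$.
2. Set $l_m=\min\{K,\hat g_m/\max(\hat f_m,1/K)\}$, where
$$\hat f_m=\frac{\sum_u\{E_u(x_m-h)-E_u(x_m+h)\}}{2hm},\qquad \hat g_m=\frac{\sum_u\{\ell_u(x_m+h)-\ell_u(x_m-h)\}}{2hm}.$$
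3. Intersect $[0,1]$ successively with the intervals $x_m\pm C_1(\Lambda/m)^{1/2}$ for $m=1,2,\ldots$. Let $\hat\tau_t$ be the midpoint of the last nonempty intersection. Obtain $\hat\lambda_t$ in the same way from $[0,K]$ and the intervals $l_m\pm C_1(\Lambda/m)^{1/3}$.

**Algorithm 2 (Buffer and trade).** Take a scale $\rho\in[T^{1/3},T]$, and put
$$\omega=\sqrt{\rho/T},\qquad w_\rho=\max\{\omega^{2/3},1/(\rho\omega)\}\le1.$$
Take a band $w\in[w_\rho,2K]$, by default $w=w_\rho$. Set
$$\kappa=\frac{\epsilon\omega}{w},\quad r=\epsilon^2\omega,\quad\gamma=\epsilon^3\omega,\quad L=1+\frac{\operatorname{arsinh}(2T)}{\gamma},\quad A=\frac{4L}{w}.$$
Start from $J_0=H_0=0$. In round $t$:

1. *Buffer.* Set $y_t=\sinh(\gamma|J_{t-1}|)/T$ and $\tau_t^0=\hat\tau_t-\operatorname{sgn}(J_{t-1})(r+y_t)$.
2. *Trade.* Set $\nu_t=-H_{t-1}/A$. Propose $\tau_t=\tau_t^0+v_t$, where
$$v_t=\kappa\operatorname{sgn}(\nu_t-\hat\lambda_t)\,(|\nu_t-\hat\lambda_t|-2w)_+.$$
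3. *Update.* Set $J_t=J_{t-1}+\alpha-E_t(\tau_t^0)$ and $H_t=H_{t-1}+E_t(\tau_t^0)-E_t(\tau_t)$.

The unused budget of the proposals is $J_t+H_t$. The controller saves budget when the estimated price is well below its reservation price $\nu_t$, and spends budget when the estimate is well above it.

**Algorithm 3 (Portfolio).** Simulate Algorithm 2 at every scale $\rho_j=2^jT^{1/3}\le T$, $j\ge0$. Superscripts identify the copies. Start in phase $k=0$.

1. Use weights $\pi_{kj}=2^{k-j-1}$ for $j>k$, and give the remaining weight to $j=k$. Propose $\bar\tau_t=\sum_{j\ge k}\pi_{kj}\tau_t^j$.
2. *Guard.* Issue the full set if $M_{t-1}+1>\alpha t$. Otherwise issue $\mathcal C_{\bar\tau_t}(X_t)$.
3. For the elapsed part $I$ of the phase, compute $U^j(I)=\sum_{u\in I}\{\ell_u(\tau_u^j)+\epsilon^{-1/2}(v_u^j)^2\}$. Move to phase $k+1$ if some $i\ge k$ satisfies
$$\sum_{j\ge k}\pi_{kj}U^j(I)-U^i(I)>24C_2\Lambda^3\rho_i.$$

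To remove the horizon, restart everything, including the local quota, on epochs of lengths $1,2,4,\ldots$.

### 4.3 Upper bounds

**Theorem 2 (Upper bound).** *The restarted Portfolio algorithm is feasible. Under Assumption 1, for every $T\ge1$,*
$$\mathbb E\max_{t\le T}(R_t-Z_t)\le C\log^4(2T)\,\mathbb E\rho_T^*.$$

*Remark.* By optional stopping, the same bound holds for $\mathbb ER_\varsigma$ at every stopping time $\varsigma\le T$. Appendix B contains the proof.

**Proof sketch.** While the price is within $3w$ of $\nu_t$, each change costs the buffer $O(Lw)$. Outside this band, trading gains cover the buffer's losses, up to estimation error. Holding the trading account costs $O(A)$, and feedback costs $O(Tr^2)$. Every copy with $\rho\ge\rho_T^*$ therefore costs $\widetilde O(\rho)$ on every interval. Portfolio moves beyond such a scale only after earning enough to pay for the next phase.

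### 4.4 Lower bounds

Take $\mathcal Y=[0,1]$, no covariates, $s(y)=y$, and length as size. Let $\mathcal D$ consist of the continuously differentiable densities with $1/4\le p\le2$ and $-2\le p'\le-1/2$. Their target quantiles lie in $[(1-\alpha)/2,1-\alpha/2]$, so they satisfy Assumption 1 with a common constant $K_\alpha$.

**Theorem 3 (Lower bounds).** *Suppose a policy satisfies $\mathbb EM_T\le\alpha T$ for all independent streams with densities in $\mathcal D$. It may randomize, know $T,N,P$, and issue any measurable sets.*

*(i) For $3\le N\le T$, some deterministic sequence in $\mathcal D$ with at most $N-1$ changes gives $\mathcal R_T\ge c\{(NT)^{1/3}+N^{6/7}T^{1/7}\}$.*

*(ii) For $2\le P\le T$, some deterministic sequence in $\mathcal D$ with $P_T\le P$ gives $\mathcal R_T\ge cP^{2/3}T^{1/3}$.*

*Remark.* Every feasible policy satisfies the hypothesis. Appendix C contains the proof.

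**Proof sketch.** On a window of $n$ rounds, either the policy pays a constant for moving its sets, or a hidden shift can move its expected unused budget by order $\sqrt n$ in a chosen direction. A price change of order $n^{-1/3}$ can be hidden in the same window. Repeating this costs $Nn^{1/6}$. Alternatively, moving the price against the policy after each hidden shift costs $\sqrt{Nn}$. Balancing each cost against $T/n$ gives (i).

### 4.5 Optimal rates

The *minimax price* of a criterion is its infimum over feasible policies of its supremum over a class of streams satisfying Assumption 1.

**Theorem 4 (Optimal rates).** *Fix $\alpha$ and $K\ge K_\alpha$. Put $\rho=(NT)^{1/3}+N^{6/7}T^{1/7}$ for the class $N_T\le N$, where $2\le N\le T$. Put $\rho=P^{2/3}T^{1/3}$ for the class $P_T\le P$, where $2\le P\le T$. For either class:*

*(i) The minimax prices of $\mathcal R_T$, $\max_{t\le T}\mathcal R_t$ and $\sup_{\varsigma\le T}\mathbb ER_\varsigma$ lie between $c\rho$ and $C\rho\log^4(2T)$.*

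*(ii) The minimax price of $\mathbb E\max_{t\le T}R_t$ lies between $c(\sqrt T+\rho)$ and $C(\sqrt T+\rho\log^4(2T))$.*

*One run of Portfolio attains all these upper bounds.*

*Remark.* The term $N^{6/7}T^{1/7}$ takes over at $N=T^{4/11}$. Up to logarithms, the retrospective price keeps its stationary order until $N=T^{5/12}$. Appendix D contains the proof.

### 4.6 Implications

**The value of announcing changes.** Suppose the boundaries are known and each period satisfies Liu's assumptions with common constants. Cut the periods into at most $N+T^{1/3}$ blocks of length at most $\lceil T^{2/3}\rceil$, and run Liu's Counting algorithm in each block.

By Liu (2026, Theorem 2 and Lemma 3), its requested levels $q_t$ satisfy $\mathbb E\sum(q_t-\alpha)^2=O(\log T)$. A prefix of a block costs at most $\lambda\mathbb E\sum(\alpha-q_t)+O(\log T)$, and a complete block costs $O(\log T)$. Cauchy–Schwarz then gives
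$$\max_{t\le T}\mathcal R_t=O((N+T^{1/3})\log T).$$
Thus unannounced changes cost polynomially more whenever $N=T^a$ with $0<a<1$.

**Coverage in individual rounds.** Portfolio may depart from level $\alpha$ when this saves size. The optimal rates do not require large departures. Let $p_t$ be the conditional miscoverage probability of the issued set.

**Proposition 1.** *For either class in Theorem 4, there is a feasible policy, depending on $T$ and the class, for which both $\mathbb E\max_{t\le T}(R_t-Z_t)$ and $\mathbb E\sum_{t\le T}(p_t-\alpha)^2$ are at most $C\rho\log^3(2T)$.*

Appendix E contains the proof.

## 5 Discussion

Under unknown change points, the cost of coverage is governed by movements in its marginal price. Visible movements produce the term $(NT)^{1/3}$, and movements too small to detect produce $N^{6/7}T^{1/7}$. Under a path-length bound, the cost has the order of squared tracking error.

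**Limitations and future work.** A logarithmic gap remains. The algorithm needs $K$ and observes every outcome. Its constants are not tuned for practice, and we report no experiments. We do not know whether Proposition 1 can hold without knowledge of the amount of shift.

## A Proof of Theorem 1

**Shared tools.** For $0<|z|\le7$, Assumption 1 gives constants $c_0,C_0>0$ with
$$c_0\le\frac{F_t(\tau_t^*+z)-(1-\alpha)}{z}\le C_0.\tag{1}$$
For the lower bound, the ratio is at least $1/(2K)$ when $|z|\le1/(2K^2)$. Monotonicity of $F_t$ handles larger $|z|$.

Let $\xi_t$ be martingale differences with $|\xi_t|\le B$, where $B\ge1$. For fixed $I$ and $\eta\in(0,1]$, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_I\xi_t\Big|\le\eta\sum_I\mathbb E_{t-1}\xi_t^2+\frac{B\Lambda}{\eta}.\tag{2}$$
This form of the inequality of Freedman (1975) follows by applying $e^x\le1+x+x^2$ to $x=\pm\eta\xi_t/B$ and using the resulting exponential supermartingales.

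**Lemma 1 (Linearization).** *In the setting of Theorem 1, with probability at least $1-T^{-2}$, the sum over any interval $I$ of each of*
$$E_t(\tau_t^*)-E_t(\tau_t)-f_tz_t,\qquad\lambda_t\{E_t(\tau_t^*)-E_t(\tau_t)-f_tz_t\},\qquad\ell_t(\tau_t)-\ell_t(\tau_t^*)-\lambda_tf_tz_t$$
*has absolute value at most $C(\Lambda T^{1/3}+\sum_Iz_t^2)$.*

*Proof.* The conditional means are $O(z_t^2)$. Given the past, each of $E_t(\tau_t^*)-E_t(\tau_t)$ and $\ell_t(\tau_t)-\ell_t(\tau_t^*)$ has a fixed sign, absolute value at most one, and mean $O(|z_t|)$. Hence the conditional variances are $O(|z_t|)$. Apply (2) with $\eta=T^{-1/3}$, and use $\eta|z_t|\le z_t^2+\eta^2$. A union bound gives failure probability at most $6T^2e^{-\Lambda}\le T^{-2}$. ∎

Subtracting the second expression from the third proves Theorem 1. ∎

## B Proof of Theorem 2

Consider one run with horizon $T$, and abbreviate $N_T,P_T,\rho_T^*$ to $N,P,\rho^*$. Constants $c,C$ do not depend on $\epsilon$, whereas $C_\epsilon$ may. None depends on $C_2$. We take $\epsilon$ small enough for the finitely many conditions below. Note that
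$$\kappa\le\epsilon,\qquad r=\epsilon\kappa w,\qquad Tr^2\le\rho,\qquad w^3\ge\omega^2,\qquad L\le C_\epsilon\Lambda/\omega,\qquad1\le A\le C_\epsilon\Lambda\rho.\tag{3}$$

We apply (2) on every interval to three sequences per grid point, and to a bounded number of sequences for each copy and for the portfolio. Every $\eta$ is deterministic. There are at most $CT^3$ applications, so all hold on an event of probability at least $1-C/T$. We work on this event until Section B.5. In particular, intervals may be chosen using the data.

### B.1 Estimation

Put $b_t=\hat\tau_t-\tau_t^*$ and $d_t=|\hat\lambda_t-\lambda_t|\mathbf 1\{|\hat\lambda_t-\lambda_t|>w\}$.

**Lemma 2.** *For $C_1$ large enough and $0<w\le2K$,*
$$\sum_{t\le T}b_t^2\le C\Lambda^2\min\{N,P^{2/3}T^{1/3}\},\qquad\sum_{t\le T}d_t^2\le C\Lambda\min\{N/w,P/w^2\}.$$

*Proof.* Let $\delta$ bound $\|\theta_u-\theta_t\|_1$ over the last $m$ rounds. We claim that
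$$|x_m-\tau_t^*|\le\delta+C(\Lambda/m)^{1/2},\qquad |l_m-\lambda_t|\le Ch\quad\text{if }\delta\le h.\tag{4}$$
Both bounds are trivial unless $\Lambda/m$ is small.

At a grid point exceeding $\tau_t^*+\delta+3c_0^{-1}\sqrt{\Lambda/m}$, inequality (1) shows that every $F_u$ in the window is at least $1-\alpha+3\sqrt{\Lambda/m}$. By (2) with $\eta=\sqrt{\Lambda/m}$, the empirical cdf there differs from the average of the $F_u$ by at most $2\sqrt{\Lambda/m}$. The same argument applies below $\tau_t^*$. The grid spacing is at most $\sqrt{\Lambda/m}$, so the first bound follows.

If $\delta\le h$, then $x_m$ lies within $Ch$ of each $\tau_u^*$. At any such grid point, the summands defining $\hat f_m$ and $\hat g_m$ have conditional means $2hf_u+O(h^2)$ and $2h\lambda_uf_u+O(h^2)$. They lie in $[0,1]$, so their variances are $O(h)$. By (2) with $\eta=h$, their sums deviate by $O(mh^2+\Lambda/h)=O(mh^2)$. Thus $\hat f_m=\bar f+O(h)$ and $\hat g_m=\lambda_t\bar f+O(h)$, where $\bar f\ge1/K$ is the window average of $f_u$. This proves (4).

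Let $\varepsilon_m$ denote $(\Lambda/m)^{1/2}$ for the threshold and $(\Lambda/m)^{1/3}$ for the price. Choose $C_1$ so that the $m$th interval in Algorithm 1 contains the truth whenever $\delta\le\varepsilon_m$.

Now suppose the last $n\ge0$ rounds have parameters within $\delta$ of $\theta_t$. Let $m\le n$ be the largest index with $\varepsilon_m\ge\delta$. The first $m$ intervals all contain the truth, so the estimation error is at most
$$2C_1\varepsilon_m\le C(\delta+\varepsilon_{n+1}).\tag{5}$$
If there is no such $m$, the right side bounds the error trivially.

Partition $[1,T]$ into $k$ intervals on which $\theta$ has diameter at most $\delta$. Then (5) gives $\sum b_t^2\le C(k\Lambda^2+T\delta^2)$. If also $\delta\le cw$, then $d_t$ vanishes after the first $C\Lambda/w^3$ rounds of each interval, and $d_t\le C(\Lambda/i)^{1/3}$ in its $i$th round. Hence $\sum d_t^2\le Ck\Lambda/w$.

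One partition has $(k,\delta)=(N,0)$. For any $\delta\in(0,1]$, greedy partitioning gives $k\le1+(P-1)/\delta\le P/\delta$. Use $\delta=cw$ for $d_t$ and $\delta=(P/T)^{1/3}$ for $b_t$. The latter bound is trivial if $P>T$. ∎

### B.2 The buffer

Fix a copy of Algorithm 2. Put $a_t=y_t+|b_t|$ and $\mathcal E=\Lambda+\sum_{t\le T}a_t^2$. Write $\Delta J_t=J_t-J_{t-1}$, and similarly for $H$.

**Lemma 3.** *On every stream, $|J_t|\le L$, $-1\le\nu_t\le K+1$, and $|J_t+H_t|\le C_\epsilon\Lambda\rho$. Both $\tau_t^0$ and $\tau_t$ lie within $7$ of $\tau_t^*$. On our event,*
$$\mathcal E\le C\Lambda^2\min\{N,P^{2/3}T^{1/3}\}\le C\Lambda^2\rho^*,\qquad\sum_I(\tau_t-\tau_t^*)^2\le3\Big(\rho+\mathcal E+\sum_Iv_t^2\Big).\tag{6}$$

*Proof.* If $|J_{t-1}|\ge L-1$, then $y_t\ge2$. The buffer's set is then empty for positive $J_{t-1}$ and full for negative $J_{t-1}$. Thus $|J_t|\le L$, which gives $y_t\le4$ when $\gamma\le1/2$.

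The reservation price moves by at most $1/A\le1$ per round. It cannot decrease when $\nu_t\le0$ or increase when $\nu_t\ge K$. Hence $-1\le\nu_t\le K+1$, $|H_t|\le(K+1)A$ and $|v_t|\le\epsilon(K+1)\le1$. The remaining deterministic claims follow from (3) and $L\le KA$.

Let $\varphi(x)=\cosh(\gamma x)/(\gamma T)$. Taylor's theorem gives
$$\varphi(J_t)-\varphi(J_{t-1})\le\operatorname{sgn}(J_{t-1})y_t\Delta J_t+\gamma(y_t+1/T).$$
By (1) and $\gamma=\epsilon r\le c_0r$, the conditional mean of the right side is at most $-c_0y_t^2+C_0y_t|b_t|+1/T$. Its conditional variance is at most $y_t^2$. Sum over $t$, use $\varphi(J_T)\ge\varphi(0)$, and apply (2) with $\eta=c_0/4$. This gives $\sum y_t^2\le C(\Lambda+\sum b_t^2)$.

Lemma 2 and $N\le T$ now give the bounds on $\mathcal E$. The last claim follows from $|\tau_t^0-\tau_t^*|\le r+a_t$. ∎

### B.3 Trading

**Lemma 4.** *Every interval $I$ satisfies*
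$$\sum_I\lambda_t(\alpha-E_t(\tau_t))+\frac1{8K\kappa}\sum_Iv_t^2\le C_\epsilon\Lambda^2\Big(\rho+\frac{\min\{Nw,P\}}{\omega}\Big).\tag{7}$$
*If $w=w_\rho$ and $\rho\ge\rho^*$, the right side is at most $C_\epsilon\Lambda^2\rho$.*

*Proof.* All sums run over $I$. We have $\alpha-E_t(\tau_t)=\Delta J_t+\Delta H_t$. Put $g_t=|v_t|/\kappa\le K+1$.

*Step 1: the gain from trading.* Since $\Delta H_t\in\{-1,0,1\}$,
$$\nu_t\Delta H_t=\frac{H_{t-1}^2-H_t^2+|\Delta H_t|}{2A}.$$
If $\Delta H_t\ne0$, it has the sign of $\nu_t-\hat\lambda_t$, and $|\nu_t-\hat\lambda_t|=g_t+2w$. Since $|\hat\lambda_t-\lambda_t|\le w+d_t$,
$$(\lambda_t-\nu_t)\Delta H_t\le(d_t-g_t-w)|\Delta H_t|.$$
Using $(L+1/2)/A\le w/2$, we obtain
$$\sum\Big(\lambda_t\Delta H_t+\frac LA|\Delta H_t|\Big)\le CA+\sum(d_t-g_t-w/2)|\Delta H_t|.$$

Let $q_t=\mathbb E_{t-1}|\Delta H_t|$. Assumption 1 gives
$$q_t=f_t\kappa g_t+O\big((r+a_t)^2+\kappa^2g_t^2\big).$$
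The weights $d_t$ and $g_t+w/2$ are predictable, nonnegative and bounded. Thus (2), with a small constant $\eta$, gives
$$\sum d_t|\Delta H_t|\le2\sum d_tq_t+C\Lambda,\qquad\sum(g_t+w/2)|\Delta H_t|\ge\tfrac12\sum(g_t+w/2)q_t-C\Lambda.$$
Substitute the expression for $q_t$. Use $2Kd_tg_t\le g_t^2/(8K)+Cd_t^2$ and $C\kappa\le1/(8K)$. The result is
$$\sum\Big(\lambda_t\Delta H_t+\frac LA|\Delta H_t|\Big)\le-\frac\kappa{4K}\sum(g_t^2+wg_t)+C\Big(A+\rho+\mathcal E+\kappa\sum d_t^2\Big).\tag{8}$$

*Step 2: the bound with $P$.* Summation by parts gives $\sum\lambda_t\Delta J_t\le CLP$. Lemma 2 and (3) give
$$\kappa\sum d_t^2\le C\Lambda P\omega/w^3\le C\Lambda P/\omega.$$
Also $P^{2/3}T^{1/3}=(P/\omega)^{2/3}\rho^{1/3}$, so $\mathcal E\le C\Lambda^2(\rho+P/\omega)$. Adding (8) proves (7) with $P$.

*Step 3: the bound with $Nw$.* Let $\bar\lambda_t$ be the projection of $\lambda_t$ onto $[\nu_t-3w,\nu_t+3w]$. Then
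$$|\bar\lambda_{t+1}-\bar\lambda_t|\le|\Delta H_t|/A+6w\mathbf 1\{\lambda_{t+1}\ne\lambda_t\}.$$
Summation by parts gives
$$\sum\bar\lambda_t\Delta J_t\le CL(1+Nw)+\frac LA\sum|\Delta H_t|.\tag{9}$$

Next, $|\lambda_t-\bar\lambda_t|\le g_t+d_t$. By (1), and by (2) with $\eta=\kappa/(32K)$,
$$\sum(\lambda_t-\bar\lambda_t)\Delta J_t\le C_0\sum(g_t+d_t)(r+a_t)+\frac\kappa{16K}\sum(g_t^2+d_t^2)+\frac{C\Lambda}\kappa.$$
Recall that $r=\epsilon\kappa w$ and that $d_t$ is zero or exceeds $w$. The four products therefore satisfy
$$C_0g_tr\le\frac{\kappa wg_t}{4K},\quad d_tr\le\kappa d_t^2,\quad C_0g_ta_t\le\frac{\kappa g_t^2}{16K}+\frac{Ca_t^2}\kappa,\quad d_ta_t\le\kappa d_t^2+\frac{a_t^2}\kappa.$$
Together with (8) and (9), these bound the left side of (7) by
$$C\Big(A+\rho+LNw+\mathcal E/\kappa+\kappa\sum d_t^2\Big).$$
Here $LNw$ and $\mathcal E/\kappa$ are at most $C_\epsilon\Lambda^2Nw/\omega$. Also $\kappa\sum d_t^2\le C\Lambda N\omega/w^2\le C\Lambda Nw/\omega$. This proves (7).

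Finally,
$$Nw_\rho/\omega=\max\{N(T/\rho)^{1/6},NT/\rho^2\},\qquad P/\omega=P\sqrt{T/\rho}.$$
If $\rho\ge\rho^*$, at least one of these two quantities is at most $\rho$. ∎

### B.4 The guard and the portfolio

**Lemma 5.** *Apply the guard to predictable proposals $\tau_u=\tau_u^*+z_u$ with $|z_u|\le7$. The resulting policy is feasible. On our event, the number of guarded rounds through $t$ is at most*
$$C\Big\{\Lambda+\sum_{u\le t}z_u^2+\max_{0\le n\le t}\sum_{u\le n}(E_u(\tau_u)-\alpha)\Big\}.$$

*Proof.* Feasibility follows by induction. Let $\iota_u$ be the predictable indicator of a guarded round, and let $n\le t$ be the last such round. Since $M_n>\alpha n-1$,
$$\sum_{u\le t}\iota_uE_u(\tau_u)=\sum_{u\le n}E_u(\tau_u)-M_n\le1+\sum_{u\le n}(E_u(\tau_u)-\alpha).$$
By (1), $\mathbb E_{u-1}E_u(\tau_u)\ge\alpha/2-Cz_u^2$. By (2) with $\eta=\alpha/4$, the left side is at least $(\alpha/4)\sum\iota_u-C(\Lambda+\sum z_u^2)$. ∎

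Fix $t$, and let $I_k$ be the part of phase $k$ in $[1,t]$. Sums over $k$ include only nonempty $I_k$. Define
$$D^j(I)=U^j(I)-\sum_{u\in I}V_u(\tau_u^*)-Z(I),\qquad\bar D_k=\sum_j\pi_{kj}D^j(I_k),$$
$$\mathsf v_k=\sum_j\pi_{kj}\sum_{u\in I_k}(v_u^j)^2,\qquad\Omega_k=\Lambda^2(\rho_k+\rho^*).$$
There are at most $\Lambda$ scales, and $\rho_k/2\le\pi_{kj}\rho_j\le\rho_k$ for $j\ge k$. By Jensen's inequality and (6),
$$\sum_{I_k}(\bar\tau_u-\tau_u^*)^2\le\sum_j\pi_{kj}\sum_{I_k}(\tau_u^j-\tau_u^*)^2\le C(\Omega_k+\mathsf v_k).$$

Apply Lemma 1 to $\bar\tau$ and to each copy. The linear terms cancel on averaging. Thus, on any subinterval of $I_k$, the total size and miss count of $\bar\tau$ differ from the weighted averages over the copies by at most $C(\Omega_k+\mathsf v_k)$. By Lemma 3, the weighted miss count exceeds $\alpha$ times the interval's length by at most $C_\epsilon\Lambda^2\rho_k$.

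Lemma 5 therefore bounds the number of guarded rounds by $\sum_k(C_\epsilon\Omega_k+C\mathsf v_k)$. Each adds at most one unit of size. Once $\epsilon^{-1/2}\ge C$, the penalty in $U^j$ absorbs the terms $C\mathsf v_k$, and
$$R_t-Z_t\le\sum_k(\bar D_k+C_\epsilon\Omega_k).\tag{10}$$

Let $j^*$ be the first index with $\rho_{j^*}\ge\rho^*$. If none exists, then $\rho^*>T/2$ and the trivial bound $R_t-Z_t\le(K+1)T$ suffices. Otherwise $\rho_{j^*}\le2\rho^*$. For $j\ge j^*$, Theorem 1, (6) and Lemma 4 give
$$D^j(I)\le C_\epsilon\Lambda^2\rho_j+\Big(\epsilon^{-1/2}+C-\frac1{8K\epsilon}\Big)\sum_I(v_u^j)^2\le C_\epsilon\Lambda^2\rho_j.$$
Fix $\epsilon$. Then choose $C_2$ so that, for every $k\ge j^*$,
$$\sum_j\pi_{kj}D^j(I_k)_+\le C_2\Lambda^3\rho_k,\qquad C_\epsilon\Omega_k\le C_2\Lambda^3\rho_k.$$

*Phases $k<j^*$.* The switching test with $i=j^*$ had not fired before the last round of $I_k$. Hence
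$$\bar D_k\le D^{j^*}(I_k)+24C_2\Lambda^3\rho_{j^*}+C_\epsilon.$$
These phases contribute $O(\Lambda^4\rho^*)$ to (10) in total.

*Phases $k\ge j^*$.* Each contributes at most $2C_2\Lambda^3\rho_k$. If phase $k$ ended because of copy $i$, then
$$D^i(I_k)<\bar D_k-24C_2\Lambda^3\rho_i\le-12C_2\Lambda^3\rho_i.$$
Since $\pi_{ki}\rho_i\ge\rho_k/2$, we get $\bar D_k\le-5C_2\Lambda^3\rho_k$. The completed phase thus contributes at most $-4C_2\Lambda^3\rho_k$, which offsets the bound for phase $k+1$. All these phases together contribute at most $2C_2\Lambda^3\rho_{j^*}$.

Consequently $\max_{t\le T}(R_t-Z_t)=O(\Lambda^4\rho^*)$ on our event.

### B.5 Removing the horizon

Outside the event, $R_t-Z_t\le(K+1)T$, which contributes $O(1)$ in expectation. The local quotas of the epochs sum to at most the global quota, so the restarted policy is feasible.

For the analysis, complete the last epoch by repeating the conditional law of round $T$. This adds no shift. An epoch that starts by round $T$ has length $n\le T$, and its value of $\rho^*$ is at most $(n/T)^{1/7}\rho_T^*$. Summing over the epochs proves Theorem 2. ∎

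## C Proof of Theorem 3

Auxiliary symbols in this appendix are local to it.

**One-round cost.** Let $p\in\mathcal D$ have target quantile $\tau$ and price $\lambda=1/p(\tau)$. For a measurable set $\mathcal C$, put $u=|\mathcal C\triangle[0,\tau]|$. The function $1-\lambda p(y)$ has the sign of $y-\tau$ and absolute value at least $|y-\tau|/4$. Hence
$$|\mathcal C|-\tau-\lambda\Big(\int_{\mathcal C}p-(1-\alpha)\Big)=\int_{\mathcal C\triangle[0,\tau]}|1-\lambda p|\ge\frac{u^2}{16}.\tag{11}$$
Write $\bar G_t=\alpha t-\mathbb EM_t$. For a deterministic sequence of densities, the issued sets $\mathcal C_t$ therefore satisfy
$$\mathcal R_T\ge\sum_{t\le T}\lambda_t(\bar G_t-\bar G_{t-1})+\frac1{16}\sum_{t\le T}\mathbb E|\mathcal C_t\triangle[0,\tau_t^*]|^2.\tag{12}$$

**Lemma 6 (Hidden shifts).** *There are $\tau_0,\lambda_0$ and $\beta\in(0,1/4]$, depending only on $\alpha$, with the following properties. For $|\nu-\lambda_0|\le\beta$, some $p_\nu\in\mathcal D$ has quantile $\tau_0$ and price $\nu$. For $n\ge1$, $\sigma=\pm1$ and $0\le\delta\le\beta n^{-1/3}$, some $q\in\mathcal D$ has quantile $\tau_0-\sigma\beta n^{-1/2}$, price $\nu+\sigma\delta$, and $\int(q-p_\nu)^2/p_\nu\le1/n$.*

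*Proof.* Let $\tau_0,\lambda_0$ be the quantile and price of the density $3/2-y$. Put $h_0=\min\{\tau_0,1-\tau_0\}/3$ and take $\beta\le h_0$. Fix a smooth even function $\phi$ supported on $[-1,1]$, with $\phi(0)=1$ and $\int_0^1\phi=0$. Fix a smooth $\chi$ that vanishes within $2h_0$ of $\tau_0$, with $\int_0^{\tau_0}\chi=1=-\int_{\tau_0}^1\chi$.

With $\tau'=\tau_0-\sigma\beta n^{-1/2}$ and $h=h_0n^{-1/3}$, set
$$p_\nu(y)=\frac32-y+\Big(\frac1\nu-\frac1{\lambda_0}\Big)\phi\Big(\frac{y-\tau_0}{h_0}\Big),\qquad q(y)=p_\nu(y)+a\chi(y)+b\,\phi\Big(\frac{y-\tau'}h\Big),$$
where $a=\int_{\tau'}^{\tau_0}p_\nu$ and $b=(\nu+\sigma\delta)^{-1}-p_\nu(\tau')$. Both functions integrate to one and have the required quantiles and prices.

We have $|a|\le C\beta n^{-1/2}$ and $|b|\le C\beta n^{-1/3}$. Thus both functions are within $C\beta$ of $3/2-y$ in value and in derivative. The stated integral is at most $C(a^2+b^2h)\le C\beta^2/n$. Take $\beta$ small. ∎

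Fix the densities preceding a window of $n$ rounds, and put $u_t=|\mathcal C_t\triangle[0,\tau_0]|$. Call the window *quiet* if using $p_\nu$ throughout it gives $\mathbb E\sum u_t^2\le\beta^2/1024$.

**Lemma 7.** *If $q$ is used throughout a quiet window, the change $\Delta\bar G$ over the window satisfies $\sigma\Delta\bar G\ge\beta\sqrt n/8$. The window also contributes at least $c$ to the quadratic term of (12).*

*Proof.* The likelihood ratio between the two experiments has second moment at most $(1+1/n)^n\le e$. Cauchy–Schwarz gives
$$\mathbb E_q\sum u_t\le\Big(en\,\mathbb E_{p_\nu}\sum u_t^2\Big)^{1/2}\le\beta\sqrt n/16.$$
Since $1/4\le q\le2$,
$$\sigma\Big(\int_{\mathcal C_t}q-(1-\alpha)\Big)\ge\frac\beta{4\sqrt n}-2u_t.$$
Summing proves the first claim. For the second, $|\mathcal C_t\triangle[0,\tau']|\ge\beta/\sqrt n-u_t$. The expected sum of these distances is at least $15\beta\sqrt n/16$, and Cauchy–Schwarz applies again. ∎

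**The sequence of densities.** Choose $n\le T$, a value $\delta$ allowed by Lemma 6, an attack limit $k$, and $A\in(0,\infty]$. Define a concave function $\Psi$ by
$$\Psi(0)=0,\qquad\Psi'(x)=\lambda_0-\max\{-\beta,\min\{\beta,x/A\}\}.$$
Start with $x_0=0$ and process consecutive windows of length $n$. After $i$ attacks, the base price is $\nu=\Psi'(x_i)$.

- If the next window is not quiet, use $p_\nu$.
- If it is quiet, *attack* by using $q$. Take $\sigma=1$ if $\bar G\ge x_i$ at the start of the window, and $\sigma=-1$ otherwise. Let $x_{i+1}$ be the value of $\bar G$ at its end.

Stop attacking after $k$ attacks, or as soon as some $|x_i|>\beta A$. Use the current base density in all remaining rounds.

Every choice depends only on expectations under the fixed policy. The sequence is therefore deterministic, and it has at most $2k$ changes. Lemma 7 gives $|x_i-x_{i-1}|\ge\beta\sqrt n/8$.

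Suppose $m$ attacks occur. By Lemma 7 and $\bar G_T\ge0$, the linear term of (12) is at least
$$\sum_{i=1}^m\Psi'(x_{i-1})(x_i-x_{i-1})-\Psi'(x_m)x_m+\frac{m\delta\beta\sqrt n}8.$$
Put $B_i=\Psi(x_{i-1})+\Psi'(x_{i-1})(x_i-x_{i-1})-\Psi(x_i)$. The last display equals
$$\sum_{i=1}^mB_i+\{\Psi(x_m)-x_m\Psi'(x_m)\}+\frac{m\delta\beta\sqrt n}8.\tag{13}$$
All three terms are nonnegative, the first two by concavity. If neither stopping condition occurs, every complete window contributes at least $c$ to the quadratic term of (12). In that case $\mathcal R_T\ge cT/n$.

**Visible price changes.** Let $k=\lfloor(N-1)/2\rfloor\ge N/4$, $\delta=0$ and $A=\sqrt{kn}$. If $|x_m|>\beta A$, the middle term of (13) equals $\beta^2A/2$. If all $k$ attacks end inside $[-\beta A,\beta A]$, then
$$\sum_iB_i=\sum_i\frac{(x_i-x_{i-1})^2}{2A}\ge\frac{\beta^2kn}{128A}.$$
In every case $\mathcal R_T\ge c\min\{\sqrt{kn},T/n\}$. Taking $n=\lceil T^{2/3}k^{-1/3}\rceil$ gives $c(NT)^{1/3}$.

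**Hidden price changes.** Keep $k$, and take $A=\infty$ and $\delta=\beta n^{-1/3}$. The last term of (13) gives $\mathcal R_T\ge c\min\{kn^{1/6},T/n\}$. Taking $n=\lceil(T/k)^{6/7}\rceil$ gives $cN^{6/7}T^{1/7}$. The larger of these two bounds proves (i).

**Gradual drift.** Take $k=A=\infty$, $\delta=0$ and $n=\lceil(T/P)^{2/3}\rceil$. The price is constant, and
$$P_T\le1+2\beta Tn^{-3/2}\le1+P/2\le P.$$
Neither stopping condition can occur, so $\mathcal R_T\ge cT/n\ge cP^{2/3}T^{1/3}$. This proves (ii). ∎

## D Proof of Theorem 4

The upper bounds follow from Theorem 2, optional stopping, and Doob's inequality $\mathbb E\max_{t\le T}|Z_t|\le2(K+1)\sqrt T$. Each criterion is at least $\mathcal R_T$, so Theorem 3 gives the lower bound $c\rho$ except when $N=2$.

For the remaining bounds we use Liu (2026, Theorem 3). It concerns i.i.d. data whose minimum size $j(q)$ at miscoverage $q$ satisfies
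$$j(q)\ge j(\alpha)-\lambda(q-\alpha)+c_-(q-\alpha)^2\quad\text{for all }q\in[0,1],\text{ with }c_->0.$$
It states that every feasible policy has $\max_{t\le T}\mathcal R_t\ge cT^{1/3}-1$ and $\mathbb E\max_{t\le T}R_t\ge c\sqrt T$. By (11), every density in $\mathcal D$ meets this condition with $c_-=1/64$. This supplies the term $\sqrt T$ in (ii).

For $N=2$, consider the stationary law $p_\nu$ with $\nu=\lambda_0+\beta$. The first set must be full, so $\mathcal R_1\ge\alpha/2$. Together with the cited result, this gives a deterministic $t\le T$ with $\mathcal R_t\ge cT^{1/3}$. By (11), $\nu\bar G_t\le\mathcal R_t$. Switch to $p_{\lambda_0}$ after round $t$. Another application of (11) yields
$$\mathcal R_T\ge\mathcal R_t+\lambda_0(\bar G_T-\bar G_t)\ge(1-\lambda_0/\nu)\mathcal R_t\ge cT^{1/3}.$$
This completes the proof. The retrospective entry in Table 1 also uses $(NT)^{1/3}\le\max\{N,\sqrt T\}$. ∎

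## E Proof of Proposition 1

If $\rho>T$, always issue the full set. Otherwise work on the event of Appendix B, formed for the copies used here.

For the class $P_T\le P$, use Algorithm 2 at scale $\rho$ with $w=K$. It never trades, and Lemma 4 bounds $\sum_{u\le t}\lambda_u(\alpha-E_u(\tau_u))$ by $C\Lambda^2\rho$ for every $t$.

For the class $N_T\le N$, simulate copies at scale $\rho$ with bands $w_i=2^iw_\rho$, up to the first band that is at least $K$. There are $O(\Lambda)$ copies, and the last never trades. Starting from $i=0$, follow copy $i$ until the sum of its $v_t^2$ during that stage exceeds $C_3\Lambda^2\rho$. Then move to copy $i+1$.

By Lemma 4, stage $0$ contributes at most $C\Lambda^2\rho$ to $\sum\lambda_u(\alpha-E_u(\tau_u))$. Since $N\le\rho$, any stage $i$ contributes at most
$$\frac1{\kappa_i}\Big(C\Lambda^2\rho-\frac1{8K}\sum v_t^2\Big).$$
Because $\kappa_{i+1}=\kappa_i/2$, a large constant $C_3$ makes each completed stage offset the bound for the next. The sum is therefore again at most $C\Lambda^2\rho$ at every prefix.

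In both cases $\sum_{t\le T}v_t^2\le C\Lambda^3\rho$. By Lemma 3, $\sum_{t\le T}(\tau_t-\tau_t^*)^2\le C\Lambda^3\rho$, and the proposals exceed the budget by at most $C\Lambda^2\rho$. Apply the guard. By Lemma 5, it acts in at most $C\Lambda^3\rho$ rounds. Theorem 1 now bounds $R_t-Z_t$, and (1) bounds $\sum(p_t-\alpha)^2$. The exceptional event adds $O(1)$ to each expectation. ∎
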